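# Variance Reduction in Passes over the Data: Nonconvex Rates and a Dimension Threshold at $d\approx n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider an average of $n$ possibly nonconvex $L$-smooth functions on $\mathbb R^d$ that satisfies the Polyak–Łojasiewicz (PL) condition with modulus $\mu$, and let $\kappa=L/\mu$. With sampling with replacement, variance reduction lowers the objective gap by a constant factor using $O(n+\sqrt n\,\kappa)$ gradients. In practice, data are read in passes that visit each component once. Under random reshuffling, we give a stagewise method that needs
$$\tilde O\big(n+\min\{\sqrt{n+d},\,n^{2/3}\}\,\kappa\big)$$
visits. It therefore matches sampling with replacement, up to logarithms, whenever $d=O(n)$. The method adds Gaussian noise and uses Metropolis exchanges to imitate repeated samples without rereading them. We also prove a lower bound that matches up to logarithms, provided that $d$ exceeds $n$ by a logarithmic factor and the number of passes involved is at most about $d$. It covers all randomized first-order algorithms with polynomially many queries per visit, even if they choose the order of each pass adaptively. Both bounds extend to stationary points of smooth nonconvex sums.

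**Keywords:** stagewise methods; variance reduction; random reshuffling; lower bounds; nonconvex

**MSC:** 90C26; 90C60; 68Q25

## 1. Introduction

We study the finite-sum problem
$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where each $f_i$ is smooth and may be nonconvex. In learning problems, $n$ counts the training samples and $d$ counts the parameters. One step of gradient descent (GD) costs a whole pass over the data. Variance reduction (VR) fits many comparable steps into the same budget, but its best guarantees require independent sampling with replacement.

Jia and Cui [1] asked how far stagewise VR can lower the cost of (1) under the PL condition, and they left lower bounds for future work. Their analysis of stagewise SVRG does not use the distribution of the indices, and their experiments sweep through the training set in each stage. This raises the question studied here: **how many gradient steps can one pass over the data be worth?**

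Up to logarithms, and in the range described by Theorems 1 and 2, the answer is
$$R_\star=\max\Big\{\frac{n}{\sqrt{n+d}},\ n^{1/3}\Big\}.\tag{2}$$

### 1.1. Related Works

Let $\Delta$ bound the initial gap. With replacement, SVRG [2] reaches $\|\nabla F\|^2\le\epsilon$ with $O(n+n^{2/3}L\Delta/\epsilon)$ gradients [3]. Recursive and nested estimators [4–7] improve $n^{2/3}$ to $\sqrt n$, with the analogous improvement under the PL condition. PL lower bounds were developed in [8,9]. Peng, Tang and Jia [10] recently proved that the factor $\sqrt n$ is optimal for individually smooth components when the dimension is unrestricted.

For shuffled SVRG and SARAH, the nonconvex guarantees in [11–13] are $O(nL\Delta/\epsilon)$, the same as for GD. Nguyen, Tran and Nguyen [13] leave open whether shuffling can attain the rates of independent sampling. The lower bounds in [14,15] concern shuffled stochastic gradient descent and do not restrict general VR methods.

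Several of our tools come from other areas. Protecting a sample from adaptive queries by noise, and reasoning about its posterior distribution, are ideas from adaptive data analysis [16,17]. Our noisy tree estimator follows [6] and the private method of Arora et al. [18]. The exchange rule is that of Metropolis et al. [19]. Our contribution is to use it to simulate repeated access to a stream.

The lower bound uses randomly hidden chains [20] and the tracing principle behind fingerprinting [21,22]. It also uses the idea of encoding a sample in an iterate [23,24] and random projections of manifolds [25].

### 1.2. Contributions

All results assume that each component is $L$-smooth.

- We introduce a *reseating* procedure. From one randomly ordered pass, it simulates adaptively chosen, Gaussian-perturbed minibatch sums drawn with replacement. The simulation is exact outside an event of small probability.
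- Using it, we obtain a method that needs $\tilde O\big((1+\kappa/R_\star)\log(8\Delta/\epsilon)\big)$ reshuffled passes under the PL condition. Without that condition, it finds a stationary point in $\tilde O(1+L\Delta/(R_\star\epsilon))$ passes. It may store $O(n)$ vectors.
- For $d$ at least a logarithmic factor above $n$, we prove that $\tilde\Omega(\min\{\kappa/R_\star,d\})$ passes are necessary, whatever the order, with polynomially many queries per visit. In this range, no choice of stepsizes, momentum or gradient estimator improves (2) by more than logarithmic factors.

Section 2 defines the model. Section 3 presents the algorithms and theorems, and Sections 4 and 5 discuss them. Appendix A contains the proofs.

## 2. Notions and Preliminaries

All norms are Euclidean and all logarithms are natural unless a base is shown. We assume
$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|\quad\text{for all }i,x,y.\tag{3}$$
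Algorithms start at $0$, and $F(0)-F^*\le\Delta$, where $F^*=\inf F$. The PL condition with modulus $\mu\in(0,L]$ is
$$2\mu(F(x)-F^*)\le\|\nabla F(x)\|^2\quad\text{for all }x.\tag{4}$$

A *pass* is a sequence of visits in which each component occurs at most once. During a visit to $i$, the algorithm may query $(f_i,\nabla f_i)$ at up to $K$ adaptively chosen points. It may remember all answers and compute without restriction. We count passes, and charge $n$ visits for each.

Under *random reshuffling* (RR), each pass follows a fresh uniform permutation. Our upper bound uses RR. Our lower bound lets the algorithm select each next unvisited index from its history and its own randomness. This includes RR, single shuffling and designed orders.

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of the logarithmic quantities $r$ and $\Lambda$ in Theorems 1 and 2.

## 3. Stagewise Algorithm and Lower Bound Development

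### 3.1. Stagewise SARAH Development

Within a pass, the current iterate depends on the components already read. The unread components are therefore a biased sample at that iterate. Independent sampling avoids this bias by occasionally repeating an index, which a pass forbids.

Our remedy applies when the algorithm uses its samples only through noisy sums. If an old sample is requested again, we replace it by a fresh component, *retroactively in every sum in which it took part*. We then adjust the stored noise so that all past sums, and hence all iterates, are unchanged. A Metropolis test keeps the joint distribution correct.

Formally, round $j$ has a predetermined batch size $b_j$ and a map $\varphi_j$ from $\{1,\dots,n\}$ to the unit ball of $\mathbb R^d$. This map is determined by the earlier outputs $Y_1,\dots,Y_{j-1}$. We wish to simulate
$$Y_j=\sum_{l=1}^{b_j}\varphi_j(I_{j,l})+\sigma\zeta_j,\tag{5}$$
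with independent uniform indices $I_{j,l}$ and independent $\zeta_j\sim N(0,I_d)$. The value $\varphi_j(i)$ can be computed only while $i$ is being visited.

**Algorithm 1** Reseating.

1. **Input:** batch sizes $b_j$, an integer $r$ and a noise level $\sigma$.
2. For each round $j$, draw $b_j$ independent uniform *labels* from $\{1,\dots,n\}$. Let $c_j(u)$ be the multiplicity of label $u$. Fail if $\sum_jc_j(u)>r$ for some $u$.
3. **For** each round $j$:
   - **For** each $u$ with $c_j(u)>0$:
     - If $u$ is new, visit the next component $i$, store $\varphi_j(i)$ and set the occupant $o(u)=i$.
     - Otherwise, do the following exactly $r$ times, and fail if no exchange occurs:
       - Visit the next component $i$. Store $\varphi_l(i)$ for all $l\le j$ with $c_l(u)>0$.
       - For $l<j$, put $D_l=c_l(u)\big(\varphi_l(i)-\varphi_l(o(u))\big)/\sigma$.
       - Put $Z=\exp\sum_{l<j}\big(\langle\zeta_l,D_l\rangle-\frac12\|D_l\|^2\big)$.
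       - With probability $\min\{1,Z\}$, set $o(u)=i$ and $\zeta_l\leftarrow\zeta_l-D_l$ for all $l<j$.
   - Draw $\zeta_j\sim N(0,I_d)$. **Output** $Y_j=\sum_uc_j(u)\varphi_j(o(u))+\sigma\zeta_j$.

To keep the noise from accumulating, we arrange the SARAH differences in a binary tree. For $j\ge1$, let $2^{h(j)}$ be the largest power of two dividing $j$. Set $j^-=j-2^{h(j)}$ and
$$b_j=2^{h(j)}b,\qquad \varphi_j(i)=\frac{\nabla f_i(x_j)-\nabla f_i(x_{j^-})}{L\|x_j-x_{j^-}\|},\tag{6}$$
with $\varphi_j=0$ if $x_j=x_{j^-}$.

**Algorithm 2** Stagewise SARAH (S-SARAH).

1. **Input:** a step budget $J$, a stage length $k$, and $b,r,\sigma$. Set $\eta=1/(4L)$ and $x_0=0$.
2. **Repeat** for $\lceil J/k\rceil$ stages:
   - Use one pass to compute $v_0=\nabla F(x_0)$. Then start a reshuffled pass.
   - **For** $j=1,\dots,k$, set $x_j=x_{j-1}-\eta v_{j-1}$. If $j<k$, update the estimator:
     - If $k\le n^{1/3}$, let $v_j-v_{j-1}$ be the average of $\nabla f_i(x_j)-\nabla f_i(x_{j-1})$ over the next $k$ components.
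     - Otherwise, obtain $Y_j$ from Algorithm 1 with (6), and set $v_j=v_{j^-}+L\|x_j-x_{j^-}\|Y_j/b_j$. Stop if Algorithm 1 fails.
   - Set $x_0\leftarrow x_k$.

### 3.2. Theoretical Aspects of S-SARAH

Given $J$, we choose
$$r=\lceil3\log(24nJ)\rceil,\quad\sigma^2=8r^3,\quad b=\lceil3r^2\sqrt{n+d}\rceil,\quad k_0=\Big\lfloor\max\Big\{n^{1/3},\frac n{4r^4\sqrt{n+d}}\Big\}\Big\rfloor .$$

**Theorem 1.** *Assume (3) and RR. Each of the following holds with probability at least $3/4$.*

1. *Suppose that (4) holds and $0<\epsilon\le\Delta$. Take $J=\lceil4\kappa\log(8\Delta/\epsilon)\rceil$ and $k=\min\{k_0,\lfloor\kappa\rfloor\}$. The last iterate of Algorithm 2 satisfies $F(x)-F^*\le\epsilon$, and the number of passes is*
$$O\Big(\Big(1+\frac{r^4\kappa}{R_\star}\Big)\log\frac{8\Delta}\epsilon\Big).$$
2. *Without (4), take $J=\lceil64L\Delta/\epsilon\rceil$ and $k=k_0$. A point chosen uniformly among $x_0,\dots,x_{k-1}$ of all stages satisfies $\|\nabla F(x)\|^2\le\epsilon$, and the number of passes is $O(1+r^4L\Delta/(R_\star\epsilon))$.*

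*The algorithm makes at most $2r$ gradient queries per visit, and at most $4n$ per pass in expectation.*

See Appendix A.1 for the proof.

**Remark 1.** For $d=O(n)$, Theorem 1 gives the with-replacement rates of [5,7] up to logarithms. This answers the question of [13] for nonconvex sums in that regime.

### 3.3. Hard Instance Development

The noise in (5) has norm about $\sigma\sqrt d$, which is why Theorem 1 weakens for $d>n$. To show that this loss is unavoidable, we build a function whose minimization requires finding a sequence of hidden directions. Each direction accounts for a decrease of order $R$, where $R\approx R_\star$, along a path of constant slope. It is protected by a *link* with four parts.

1. Each component reveals a noisy copy of a signal. Moving along the signal leaves a faint trace of the components used. In dimension about $n^2/R^2$, added noise cannot conceal that trace.
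2. An unstable potential amplifies the trace.
3. A narrow valley forces the iterate to encode the trace at distance $R$.
4. At the end of the valley, the next direction is revealed only by the traced components.

Those components have already been visited, so the algorithm must wait for another pass. The main technical task is to exclude approximately stationary points everywhere along the way, while staying within the dimension budget.

### 3.4. Theoretical Aspects of the Lower Bound

**Theorem 2.** *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $K\ge1$, $\Lambda=\lceil\log(ndK)\rceil$ and $d\ge Cn\Lambda$. Fix $L,\mu,\Delta>0$ and an integer $P$ with*
$$1\le P\le c\min\Big\{\frac{\kappa}{R_\star\sqrt\Lambda},\ \frac d\Lambda\Big\}.\tag{7}$$
*Consider any randomized algorithm that makes $P$ passes, in adaptively chosen orders, with at most $K$ queries per visit.*

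1. *There is an instance on $\mathbb R^d$ satisfying (3), (4) and $F(0)-F^*\le\Delta$ on which the output $\hat x$ has $F(\hat x)-F^*>\Delta/9$ with probability at least $9/10$.*
2. *If (7) holds with $L\Delta/(9\epsilon)$ in place of $\kappa$, there is an instance satisfying (3) and $F(0)-F^*\le\Delta$ on which $\|\nabla F(\hat x)\|^2>\epsilon$ with probability at least $9/10$.*

See Appendix A.2 for the proof.

**Remark 2.** Let $K\ge2r$ be polynomial in $nd$. Suppose that $d\ge Cn\Lambda$ and $R_\star\sqrt\Lambda/c\le\kappa\le dR_\star$. Then a tenfold reduction of the gap takes $\tilde\Theta(\kappa/R_\star)$ passes.

For example, take $\kappa=\sqrt n$ and $d=n^{1+a}$ with fixed $0<a\le1/3$. Sampling with replacement needs $O(n)$ gradients, whereas reading in passes needs $\tilde\Theta(n^{1+a/2})$ visits. Table 1 gives the comparison for stationary points.

**Table 1.** Visits needed for $\|\nabla F\|^2\le\epsilon$, with $\chi=L\Delta/\epsilon$ and logarithms omitted.

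| Result | Access | Visits |
|---|---|---|
| SVRG [3] | With replacement | $n+n^{2/3}\chi$ |
| SPIDER, PAGE [5,7] | With replacement | $n+\sqrt n\,\chi$ |
| Shuffled SVRG, SARAH [11–13] | Passes | $n\chi$ |
| Theorem 1 | RR | $n+\min\{\sqrt{n+d},n^{2/3}\}\chi$ |
| Theorem 2 (lower bound, $d\ge Cn\Lambda$) | Any order | $\min\{\sqrt d\,\chi,\ n^{2/3}\chi,\ nd\}$ |

## 4. Discussion

The results concern oracle complexity, and we report no experiments. S-SARAH may store $O(n)$ vectors, and we have not optimized its logarithmic factors.

Theorem 2 does not cover $d<Cn\Lambda$ or more than about $d/\Lambda$ passes. For small $d$, we claim only that RR matches the dimension-free with-replacement rate. The PL lower bound is for constant relative accuracy and does not include the factor $\log(\Delta/\epsilon)$. Removing these restrictions, and finding a low-memory version of reseating, are natural next problems.

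## 5. Conclusions

For individually smooth nonconvex sums, random reshuffling supports the with-replacement rate up to logarithms when $d=O(n)$. For larger $d$, within the range of Theorem 2, the optimal coefficient of $\kappa$ grows as $\sqrt d$. It saturates at $n^{2/3}$ when $d\approx n^{4/3}$.

## Appendix A

### Appendix A.1. Proof of Theorem 1

**Lemma A1.** *Let $N=\sum_jb_j$, $r\ge3$, $Nr\le n$ and $\sigma^2=8r^3$. Algorithm 1 fits in one reshuffled pass. It can be coupled with (5) so that, with probability at least $1-3ne^{-r/3}$, it does not fail and all outputs agree. It evaluates at most $r$ maps per visit and at most $2n$ in expectation.*

**Proof.** Each pair consisting of a round and one of its labels uses at most $r$ visits, so one pass suffices. If label $u$ is drawn $m_u$ times, it causes at most $rm_u^2$ evaluations. Moreover, $r\sum_u\mathbb Em_u^2\le r(N+N^2/n)\le2n$.

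Consider an auxiliary process that ignores failures and may evaluate $\varphi_j$ on an old occupant. It agrees with Algorithm 1 unless the latter fails.

Condition on the labels. They determine the position $p_u$ of the pass at which label $u$ is first filled. They also determine the positions of all exchange candidates, none of which is a position $p_u$. Let $\tau$ initially be the permutation of the pass. Whenever an exchange is accepted, swap the entries of $\tau$ at $p_u$ and at the candidate's position. Then $o(u)=\tau(p_u)$, and unread entries never change.

We claim that throughout round $j$ the pair $(\tau,Y_{<j})$ has density
$$\frac1{n!}\prod_{l<j}g_\sigma\Big(Y_l-\sum_uc_l(u)\varphi_l(\tau(p_u))\Big),\tag{A1}$$
where $g_\sigma$ is the density of $N(0,\sigma^2I_d)$.

The argument of the $l$th factor is always the stored vector $\sigma\zeta_l$. Given $Y_{<j}$, the maps $\varphi_l$ are fixed. Thus $Z$ is the ratio of (A1) after and before a fixed transposition. Acceptance with probability $\min\{1,Z\}$ satisfies detailed balance and preserves (A1). Filling a new label changes nothing, and releasing $Y_j$ appends the next factor. This proves the claim.

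Under (A1), we may first draw $\tau$ uniformly and then generate the $Y_l$ with independent standard Gaussians $\zeta_l$. Distinct labels receive uniformly random distinct components. Averaging over the labels therefore gives independent uniform indices. Hence the auxiliary process has exactly the law (5).

It remains to bound the failure probability. Some label occurs more than $r$ times with probability at most $n(N/n)^{r+1}\le ne^{-r}$. Otherwise, consider the state just before a block of $r$ proposals, and compute all $r$ ratios from that state. For each proposal, $D_l$ is determined by $\tau$ and $\zeta_{<l}$, and
$$\sum_l\|D_l\|^2\le4r^2/\sigma^2=1/(2r).$$
The Gaussian exponential martingale gives
$$\mathbb EZ^{-r}\le\exp\Big(\frac{r^2+r}{2}\cdot\frac1{2r}\Big)\le e^{r/2},\qquad\text{so}\qquad\mathbb P(Z<e^{-1})\le e^{-r/2}.$$
The state does not change while proposals are rejected. All $r$ proposals are therefore rejected with probability at most $re^{-r/2}+(1-e^{-1})^r$. There are at most $N$ blocks, and a union bound finishes the proof. □

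**Proof of Theorem 1.** We first analyze Algorithm 2 with the ideal outputs (5).

*First step: the estimation error.* Put $e_j=v_j-\nabla F(x_j)$. We show that in each stage
$$\sum_{j<k}\mathbb E\|e_j\|^2\le9L^2\eta^2\mathcal S,\qquad\mathcal S:=\sum_{j<k}\mathbb E\|v_j\|^2.\tag{A2}$$

Suppose that $k\le n^{1/3}$. At most a fraction $k^2/n\le1/k$ of the components has been read at any time. The average of $\nabla f_i(x_j)-\nabla f_i(x_{j-1})$ over unread components thus differs from its full average by at most $2L\eta\|v_{j-1}\|/k$. The conditional variance of the batch average is at most $L^2\eta^2\|v_{j-1}\|^2/k$. Orthogonality of the centered terms and Cauchy–Schwarz for the biases give
$$(\mathbb E\|e_j\|^2)^{1/2}\le(1+2)L\eta\sqrt{\mathcal S/k}.$$
This implies (A2).

Suppose instead that $k>n^{1/3}$. Then $k\le b$ and $kbr^2\le n$. There are at most $r$ values of $h(j)$, so $N\le kbr$ and Lemma A1 applies.

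The vectors $e_j-e_{j^-}$ are martingale differences. Writing $h=h(j)$, we have
$$\mathbb E\|e_j-e_{j^-}\|^2\le L^2\eta^2\,2^h\Big(\frac1{2^hb}+\frac{\sigma^2d}{4^hb^2}\Big)\sum_{l=j^-}^{j-1}\mathbb E\|v_l\|^2 .$$
Each such difference enters at most $2^h$ of the errors. For fixed $h$, the summation intervals are disjoint. The left side of (A2) is therefore at most
$$L^2\eta^2\mathcal S\sum_{h:\,2^h<k}\Big(\frac{2^h}b+\frac{\sigma^2d}{b^2}\Big)\le3L^2\eta^2\mathcal S .$$

*Second step: descent.* Smoothness and $\eta=1/(4L)$ give
$$F(x_{j+1})\le F(x_j)-\frac\eta2\|\nabla F(x_j)\|^2+\frac\eta2\Big(\|e_j\|^2-\frac34\|v_j\|^2\Big).\tag{A3}$$
Summing and using (A2), the random output in part 2 satisfies $\mathbb E\|\nabla F\|^2\le8L\Delta/J\le\epsilon/8$.

For part 1, insert (4) into (A3) and sum over a stage with weights $(1-\mu\eta)^{k-1-j}$. These lie in $[3/4,1]$ because $k\le\kappa$. Since $9L^2\eta^2=(3/4)^2$, the last terms of (A3) have a nonpositive expected weighted sum. Each stage therefore contracts the expected gap by $(1-\mu\eta)^k$, and the final expected gap is at most $\epsilon/8$.

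In both cases, Markov's inequality bounds the ideal failure probability by $1/8$. Applying Lemma A1 stage by stage adds at most $3nJe^{-r/3}\le1/8$. Each evaluation of (6) costs two gradients, which gives the query counts. □

### Appendix A.2. Proof of Theorem 2

The algorithmic notation of Section 3.1 and Appendix A.1 is no longer in force.

Write $[v]=\sqrt{1+\|v\|^2}$ and $\rho(v)=v/[v]$, for vectors or scalars. Then $\|\rho\|\le1$, $[v]^{-3}I\preceq D\rho(v)\preceq I$, and $D^2\rho$ is bounded. Fix a smooth nonincreasing function $\theta$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$.

We choose absolute constants
$$1/c_1,\quad1/c_0,\quad1/\delta,\quad C_1,\quad M,\quad1/\gamma,\quad A$$
in this order, each sufficiently large in terms of its predecessors, with $A$ an integer. The unnamed constants $c,C$ are independent of these choices in Lemmas A2–A4. They may depend on $c_0$ in Lemma A5, and on the constants up to $C_1$ in Lemma A6 unless stated otherwise. A function is *regular* if its gradient is Lipschitz with a constant independent of all problem parameters.

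Let $R$ be an integer with
$$An\log n\le R^3,\qquad R^2\le n.\tag{A4}$$
Put $t=R^2$, $m=\lfloor n/t\rfloor$ and $\lambda=\gamma/\sqrt n$. Note that $m\log n\le R/A$. Split $I=\{1,\dots,tm\}$ into groups $I_1,\dots,I_t$ of size $m$, and let $g(i)$ be the group of $i$. Define
$$d_1=Am^2\Lambda,\quad d_2=An\Lambda,\quad d_3=A\Lambda,\qquad Q=\{q\in\mathbb R_+^I:\|q_g\|\le1\text{ for all }g\}.$$

#### First step: the random data of a link

A link has the following independent data. All frames are uniformly random.

- For each $g$, vectors $h_i\in\mathbb R^{d_1}$, $i\in I_g$, with $\langle h_i,h_j\rangle=1+\mathbf 1_{i=j}$. They are obtained by adding the first vector of an orthonormal $(m+1)$-frame to each of the others. Their mean $\bar h_g$ satisfies $1\le\|\bar h_g\|\le\sqrt2$.
- For each $g$, an orthonormal frame $E_g=(e_i)_{i\in I_g}$ in $\mathbb R^{d_1}$.
- An orthonormal frame $E'=(e_i')_{i\in I}$ in $\mathbb R^{d_2}$.
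- A matrix $G$ with $d_2$ rows, columns indexed by the subsets of $I$, and independent $N(0,1/d_2)$ entries.
- A uniform unit vector $u\in\mathbb R^{d_3}$.

For $q\in Q$, define
$$\Phi(q)=\bigotimes_{i\in I}(\cos q_i,\sin q_i),\qquad\Psi(q)=G\Phi(q).$$
The coordinate of $\Phi(q)$ indexed by a subset uses the sine for exactly the members of that subset. Direct calculation gives $\|\Phi\|=1$ and
$$\|D\Phi[\xi]\|=\|\xi\|,\qquad\|D^2\Phi[\xi,\xi]\|\le\sqrt3\|\xi\|^2,\qquad\langle\Phi(q),\Phi(q')\rangle\le e^{-\|q-q'\|^2/2}.$$

We use the matrix deviation inequality [26, Section 9.1]. For a bounded set $\mathcal X$ with Gaussian width $w(\mathcal X)$, it states that with probability at least $1-2e^{-a^2}$,
$$\sup_{p\in\mathcal X}\big|\|Gp\|-\|p\|\big|\le\frac{C}{\sqrt{d_2}}\Big(w(\mathcal X)+a\sup_{p\in\mathcal X}\|p\|\Big).$$
Let $\mathcal X$ consist of all vectors $\Phi(q)$, $\Phi(q)-\Phi(q')$, $D\Phi(q)[\xi]$ and $D^2\Phi(q)[\xi,\xi]$ with $\|\xi\|\le1$. These four sets have bounded radius. They are images of subsets of $[-1,1]^{2n}$ under maps with polynomially bounded Lipschitz constants. Dudley's entropy bound gives $w(\mathcal X)\le C\sqrt{n\log n}$. Thus, except with probability $e^{-5\Lambda}$,
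$$\big|\|Gp\|-\|p\|\big|\le\gamma\quad\text{for all }p\in\mathcal X.\tag{A5}$$
We assume (A5) until the sixth step.

#### Second step: an amplifier and a selector

For an orthonormal frame $E$ with $m'$ columns, define
$$\mathcal A_E(v)=\min_{p\ge0,\ \|p\|\le3R}\Big\{[v-Ep]+\frac\gamma{\sqrt{m'}}\sum_ip_i\Big\}-\frac12[v]+\frac1R(\|v\|-30R)_+^2 .$$

**Lemma A2.** *The function $\mathcal A_E$ is regular, and*
$$-\tfrac32R\le\mathcal A_E(v)\le1+\|v\|+\|v\|^2/R,\qquad\langle\nabla\mathcal A_E(v),v\rangle\ge\|v\|^2/R-CR.$$
*If $\|\nabla\mathcal A_E(v)\|\le\eta$ with $\gamma\le\eta\le c_1$, then one of the following holds.*

- ***On:*** *$\|v-Ep\|\le1$ for some $p\ge0$ with $\|p\|=3R$, and $\mathcal A_E(v)\le-R$.*
- ***Off:*** *$\|v\|\le C\eta$, and $\langle\nabla\mathcal A_E(v),E\psi\rangle\le\gamma$ for every unit vector $\psi\ge0$.*

**Proof.** The minimum is an infimal convolution of $[\cdot]$ with a convex function. It is therefore convex and $1$-smooth, with gradient $\rho(v-Ep)$ at the unique minimizer $p$. The value bounds follow from $[v-Ep]\ge([v]-3R)/2$ and from testing $p=0$. Also,
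$$\langle\nabla\mathcal A_E(v),v\rangle\ge\tfrac12\|v\|-7R+\tfrac2R(\|v\|-30R)_+\|v\|.$$
This proves the stated gradient inequality. It also shows that a gradient of norm at most $\eta$ forces $\|v\|<30R$.

In that region, $\nabla\mathcal A_E(v)=\rho(v-Ep)-\rho(v)/2$. Hence $\|\rho(v-Ep)\|\le1/2+\eta$ and $\|v-Ep\|\le1$. If $\|p\|=3R$, the value is at most $\sqrt2+3\gamma R-(3R-1)/2\le-R$, and we are in the first case.

Otherwise, optimality says that the $i$th coordinate of $E^\top\rho(v-Ep)$ is at most $\gamma/\sqrt{m'}$, with equality when $p_i>0$. In particular, $(E^\top v)_i\ge p_i$ when $p_i>0$. If $p\ne0$, testing the gradient against $Ep/\|p\|$ gives
$$\frac{\|p\|}{2(2+\|p\|)}\le\gamma+\eta .$$
Thus $\|p\|\le C\eta$. Since $\|\rho(v)\|\le2(\eta+\|p\|)$, we get $\|v\|\le C\eta$.

Finally, the $i$th coordinate of $E^\top\nabla\mathcal A_E(v)$ is at most $\gamma/\sqrt{m'}$ if $(E^\top v)_i\ge0$. If $(E^\top v)_i<0$, then $p_i=0$, and that coordinate is negative because $[v-Ep]\le\sqrt2$. □

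For $x\in\mathbb R^{d_1}$ and a group $g$, define scores $\varsigma_0=5$ and $\varsigma_i=\langle h_i,x\rangle$ for $i\in I_g$. Let $\ell=\lceil\log n\rceil$. Put $\omega_i=m(\varsigma_i-\tau)_+$, where $\tau$ is determined by $\sum_{i\in I_g\cup\{0\}}\omega_i^{2\ell}=1$. The selector is
$$\psi_g(x)=\theta(\|x\|^2/1600)\,(\omega_i^\ell)_{i\in I_g}.$$

**Lemma A3.** *We have $\psi_g\ge0$, $\|\psi_g\|\le1$, $\|D\psi_g\|\le Cm\ell$ and $\|D^2\psi_g\|\le Cm^2\ell^2$. A score strictly below $\max_i\varsigma_i-1/m$ has no effect on $\psi_g$ near $x$, and its coordinate vanishes there. If $\|x-10\bar h_g\|\le1$, then $\|\psi_g(x)\|=1$.*

**Proof.** Since $\omega_i\le1$, we have $\tau\ge\max_i\varsigma_i-1/m$. This proves the assertion about low scores.

The implicit function theorem shows that $\tau$ is $C^2$. Differentiate along a unit direction. Then $\dot\tau$ is a weighted average of the $\dot\varsigma_i$, so $|\dot\omega_i|\le Cm$ on the active coordinates. We have $\sum\omega_i^{2\ell-1}\ge1$, and Hölder's inequality gives
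$$\sum_i\omega_i^{2\ell-j}\le(m+1)^{j/(2\ell)}\le C\quad\text{for }0\le j\le4.$$
Differentiating the normalization twice yields $|\ddot\omega_i|\le C\ell m^2$ on the active coordinates. The chain rule and the same Hölder bound give both derivative estimates.

If $\|x-10\bar h_g\|\le1$, the cutoff equals $1$ and $\max_i\varsigma_i\ge\langle\bar h_g,x\rangle\ge9$. Hence $\omega_0=0$. □

#### Third step: encoding the trace

Let $w,y\in\mathbb R^{d_2}$ and $s\in\mathbb R$. Put $N_0=\lfloor t/8\rfloor-1/2$ and $\pi(a)=4\lambda^2(1-e^{-a/(4\lambda)})$. For $q\in Q$, define
$$r(q)=(r_1,r_2)=\frac{(w-E'q,\ y-s\Psi(q))}{[s]},$$
$$V(q)=\|r(q)\|^2+(N_0-\|q\|^2)_+^2+\sum_i\pi(q_i).$$
The last sum is at most $4\gamma^2$. Its gradient has norm at most $\gamma$, and its Hessian is at least $-\frac14$ times the identity. As functions of $(w,y,s)$, set
$$V_*=\min_QV,\qquad V_*^i=\min_{q\in Q}\{V(q)-c_0^2q_i^2\}.$$

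**Lemma A4.** *A point $q\in Q$ with $V(q)\le c_1^2$ that satisfies the first-order optimality condition is the unique minimizer of $V$.*

*On $\{V_*<5c_0^2\}$, the functions $V_*$ and $V_*^i$ are differentiable. Their gradients are bounded by $C/[s]$ and are locally $C/[s]^2$-Lipschitz. On this set, the minimizer $q$ of $V$ satisfies*
$$c_0^2q_i^2\le V_*-V_*^i\le2c_0^2q_i^2,\qquad V_*\le C(\|r(q)\|^2+\gamma^2).\tag{A6}$$

**Proof.** Suppose that $V(q),V(q')\le c_1^2$. Then
$$\min\{\|q-q'\|,\|\Psi(q)-\Psi(q')\|\}\le\|r(q)-r(q')\|\le2c_1 .$$
By (A5) and the bound on $\langle\Phi(q),\Phi(q')\rangle$, this gives $\|q-q'\|\le4c_1$.

On the segment from $q$ to $q'$, both $\|r\|$ and $W:=(N_0-\|\cdot\|^2)_+$ are at most $Cc_1$. The second derivative of $V$ in the unit direction of the segment is therefore, almost everywhere, at least
$$2(1-\gamma)^2-4\|r\|-4W-\tfrac14\ge1.$$
This proves the first assertion. It also gives $V(q')\ge V_*+\frac12\|q'-q\|^2$ for such $q'$ when $q$ is the minimizer.

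If $V_*<5c_0^2$, every minimizer for $V_*^i$ has $V\le6c_0^2<c_1^2$. The same argument applies to it with modulus $1/2$. In this region, $\nabla_qV$ is locally $C/[s]$-Lipschitz in $(w,y,s)$. Strong monotonicity and the optimality conditions show that both minimizers are locally $C/[s]$-Lipschitz. Danskin's theorem gives, at the respective minimizer,
$$\nabla_{(w,y)}=\frac{2r}{[s]},\qquad\partial_s=-\frac2{[s]}\big(\langle r_2,\Psi\rangle+\rho(s)\|r\|^2\big).\tag{A7}$$
The derivative bounds follow.

The lower bound on $V_*-V_*^i$ follows by testing $q$. The upper bound follows from quadratic growth and $(q_i')^2\le2q_i^2+2\|q'-q\|^2$.

For the last inequality, we may assume $W>0$. Put $a_g=\|q_g\|^2$ and $\Sigma=\sum_ga_g(1-a_g)$. Since $\sum_g a_g$ is within $1/4$ of a half-integer, $\Sigma\ge1/8$. The direction $\xi_g=(1-a_g)q_g$ is feasible and has norm at most $\sqrt\Sigma$. Hence
$$0\le DV[\xi]\le C(\|r\|+\gamma)\sqrt\Sigma-4W\Sigma,$$
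and $W\le C(\|r\|+\gamma)$. □

#### Fourth step: one link

The workspace is $z=(x,v,w,y,s)$, where $x$ and $v$ each have $t$ blocks in $\mathbb R^{d_1}$. Define
$$\sigma(a)=\int_{-\infty}^a(1-\theta(\sqrt m\,b))\,db,\qquad\sigma_g(v_g)=\theta(\|v_g\|^2/64)\big(\sigma(\langle e_i,v_g\rangle)\big)_{i\in I_g},$$
$$U_g=-\frac1R\sum_{i\in I_g}\sigma_g(v_g)_i\,\rho(\langle e_i',w\rangle),\qquad U=\sum_gU_g,$$
$$\mathcal D(w)=\min_{q\in Q}\Big\{[w-E'q]+\lambda\sum_iq_i\Big\},\qquad\beta(s)=\int_{-\infty}^s(1+\rho(b))\,\theta\Big(\frac b{4R}\Big)db .$$
Then $a_+-1/\sqrt m\le\sigma(a)\le a_+$, and $\sigma(a)=0$ for $a\le1/(4\sqrt m)$. For $s\le R$, we have $\beta=s+[s]$ and $\beta'=\beta/[s]$.

The link potential is
$$\begin{aligned}\mathcal L(z)={}&\frac{\|x\|^2}{2R}-\frac{10}{Rm}\sum_{i\in I}\langle h_i,x_{g(i)}\rangle+\frac1{R^2}\sum_g\Big\{\mathcal A_{E_g}(Rv_g)-c_0\langle E_g\psi_g(x_g),\rho(Rv_g)\rangle\Big\}\\&+\delta^2U+\mathcal D(w)+\delta[(y,s)]-\beta(s)(c_0^2-V_*)_+^2 .\end{aligned}$$
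For $i\in I$, the weight with which component $i$ will reveal $u$ is
$$\Omega_i(z)=\frac1t\big(1-\theta(s/R)\big)\,\theta\Big(\frac{V_*}{4c_0^2}\Big)(V_*-V_*^i).$$
Set $\Omega_i=0$ for $i\notin I$, and $\Omega=\sum_i\Omega_i$. Lemma A4 and (A4) give $0\le\Omega\le1$. They also show that $n\Omega_i$ has value $O(R)$, gradient $O(1)$ and gradient Lipschitz constant $O(1/R)$.

**Lemma A5.** *The function $\mathcal L$ is regular, and*
$$|\mathcal L(z)|\le\|z\|^2/R+C(\|z\|+R),\qquad\langle\nabla\mathcal L(z),z\rangle\ge\delta\|z\|-CR.\tag{A8}$$
*If $\|\nabla\mathcal L(z)\|\le\delta^4$, then $\Omega(z)\ge c_0^2/10$.*

**Proof.** The group terms act on orthogonal subspaces. They are regular by Lemmas A2 and A3, the bound $m\ell\le2R/A$, and $\|D^2\sigma_g\|\le C\sqrt m$. The function $\mathcal D$ is convex and $1$-smooth. The last term is regular by Lemma A4, since $\beta\le2[s]$ and $\beta',\beta''$ are bounded.

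We also have
$$|U|\le8\|w\|,\qquad\|\nabla_wU\|\le8,\qquad\|\nabla_vU\|\le C\|w\|/R,\qquad0<\beta\le CR.$$
The value bound follows. For the second part of (A8), consider each contribution to $\langle\nabla\mathcal L,z\rangle$.

- The first line of $\mathcal L$ contributes at least $\|(x,v)\|-CR$.
- The term $\delta^2U$ contributes at least $-C\delta^2\|w\|$, since only blocks with $\|v_g\|\le8$ matter.
- The next two terms contribute at least $\|w\|+\delta\|(y,s)\|-CR$.
- On the support of the last term, $\|(w,y,s)\|\le C(R+[s])$. Its contribution is thus at least $-C(\beta'+\beta/[s])(R+[s])\ge-CR$.

Now let $\|\nabla\mathcal L\|\le\delta^4$. If $s\ge R$ and $V_*<c_0^2$, then (A6) gives $\Omega\ge c_0^2(N_0-1)/t\ge c_0^2/10$. Suppose that these two conditions do not both hold. We derive a contradiction.

Let $q$ minimize $V$, and let $\bar q$ attain $\mathcal D(w)$. Put
$$p=\nabla\mathcal D(w)=\rho(w-E'\bar q),\qquad\chi=(c_0^2-V_*)_+^2,\qquad\nu=4\beta\sqrt\chi/[s].$$
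If $\nu>0$, then $s<R$ and $\|r\|\le c_0$. By (A7),
$$\begin{aligned}\nabla_w\mathcal L&=p+\nu r_1+\delta^2\nabla_wU,\\ \nabla_y\mathcal L&=\delta y/[(y,s)]+\nu r_2,\\ \partial_s\mathcal L&=\delta s/[(y,s)]-\beta'\chi-\nu\langle r_2,\Psi(q)\rangle-\nu\rho(s)\|r\|^2 .\end{aligned}\tag{A9}$$

*(a) The point $w$ is close to $E'Q$.* Optimality of $\bar q$ gives
$$\langle p,E'(q'-\bar q)\rangle\le\gamma\|q'-\bar q\|\quad\text{for all }q'\in Q.\tag{A10}$$
Hence
$$\langle p,w-E'q\rangle\ge(\|p\|-\gamma)\|w-E'\bar q\|-\gamma\|w-E'q\|.$$
It follows that $\langle p,r_1\rangle\ge-\gamma\|r_1\|$, the case $\|p\|<\gamma$ being immediate. The first line of (A9) now yields
$$\nu\|r_1\|\le C\delta^2,\qquad\|p\|\le C\delta^2,\qquad\|w-E'\bar q\|\le C\delta^2 .$$

*(b) The pair $(y,s)$ is small.* The other two lines of (A9) give $\nu\|r_2\|\le2\delta$ and $\beta'\chi\le C\delta$.

Suppose that $\nu>0$ and $s\ge-1$. Then $\beta'\ge1/4$, so $V_*\ge c_0^2/2$. By (A6), $\|r\|\ge c$, and hence
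$$\nu\le C\delta,\qquad\beta'\chi=\nu^2/(16\beta')\le C\delta^2.$$
Thus $s\beta'\chi\le C\delta^2|s|$ in every case. Using $y-s\Psi(q)=[s]r_2$, we obtain
$$\begin{aligned}\langle\nabla_y\mathcal L,y\rangle+s\,\partial_s\mathcal L&=\delta\frac{\|(y,s)\|^2}{[(y,s)]}-s\beta'\chi+\nu[s]\|r_2\|^2-\nu\frac{s^2}{[s]}\|r\|^2\\&\ge\delta\frac{\|(y,s)\|^2}{[(y,s)]}-C\delta^2|s|.\end{aligned}$$
Therefore $\|(y,s)\|\le C\delta$. In particular $s\ge-1$, so $\nu\le C\delta$ and $V_*\ge c_0^2/2$ in every case.

On the other hand, $V(\bar q)\le C\delta^2+(N_0-\|\bar q\|^2)_+^2$. This forces $\|\bar q\|^2<t/8$. At least $t/2$ groups therefore have $\|\bar q_g\|\le1/2$. Call them *unfilled*.

*(c) Nothing resists filling these groups.* Let $\xi\ge0$ be supported on unfilled groups, with $\|\xi\|\le1$. By (A10), $\langle p,E'\xi\rangle\le\gamma$.

If $\nu>0$, then $\|q-\bar q\|<1/2$, so $\xi$ is also feasible at $q$. The middle term of $V$ is nonincreasing in this direction. Thus $DV(q)[\xi]\ge0$ implies
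$$\langle r_1,E'\xi\rangle\le2|s|\|r_2\|+\gamma\le C\delta^2.$$
Whether or not $\nu>0$, (A9) gives
$$-\langle\nabla_wU,E'\xi\rangle\le C\delta.\tag{A11}$$

*(d) Most groups exert a force.* Lemma A3 gives $R\nabla_{x_g}\mathcal L=x_g-10\bar h_g+O(1/A)$. By (a), $\|w\|\le R+1$, so $\|\nabla_vU\|\le C$. Consequently,
$$\sum_g\|x_g-10\bar h_g\|^2+\sum_g\big\|\nabla\mathcal A_{E_g}(Rv_g)-c_0D\rho(Rv_g)E_g\psi_g(x_g)\big\|^2\le C\delta^4t .$$
For all but $C\delta^2t$ groups, both norms are at most $\delta$. For such a group, $\|\psi_g\|=1$, and Lemma A2 applies with $\eta=2c_0$. The off case would give $\gamma\ge c_0[Rv_g]^{-3}-\delta$ with $\|Rv_g\|\le1$, which is impossible.

The amplifier is therefore on. It follows that $\|v_g\|\le4$ and $\|\sigma_g\|\ge3-1/R-1\ge1$.

At least $t/4$ of these groups are unfilled. Set $\xi_g=\sigma_g/(R\|\sigma_g\|)$ on them, and $\xi_g=0$ elsewhere. On these groups $|\langle e_i',w\rangle|\le1$, so
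$$-\langle\nabla_wU,E'\xi\rangle\ge2^{-3/2}\frac{t/4}{R^2}>\frac1{12}.$$
This contradicts (A11). □

#### Fifth step: a chain that shares one workspace

Let $\mathcal L_i$ be obtained from $\mathcal L$ by two replacements:

- Replace $\sum_{j\in I}\langle h_j,x_{g(j)}\rangle$ by $n\langle h_i,x_{g(i)}\rangle$, or by $0$ if $i\notin I$.
- Replace $U$ by $\frac n{n-m}\sum_{g:\,i\notin I_g}U_g$.

The $\mathcal L_i$ are regular and their average is $\mathcal L$. The second replacement prevents a component from completing its own trace during its visit.

Take $T$ independent links, with $6\le T\le d$. Denote their functions by a superscript $k$ and their unit vectors by $u_k$. For $a=(a_1,\dots,a_T)\in(\mathbb R^{d_3})^T$, define
$$\alpha_k(a)=\theta\Big(\frac1{R^2}\sum_{j<k}(\|a_j-3Ru_j\|-1)_+^2\Big)\,\theta\Big(\frac{\|a_k\|^2}{R^2}\Big).$$
These functions have disjoint supports. Put $\vartheta(z)=\theta(\|z\|^2/(C_1R)^2)$ and $B(z)=2\|z\|^2/R$. Define
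$$H_i(a,z)=M\sum_k\mathcal A_{u_k}(a_k)+B(z)+\sum_k\alpha_k(a)\vartheta(z)\Big(\mathcal L_i^k(z)-n\Omega_i^k(z)\langle u_k,a_k\rangle-B(z)\Big).$$
Let $H=\frac1n\sum_iH_i$ and $\Gamma=MRT$.

**Lemma A6.** *The $H_i$ are regular, $H(0)\le\Gamma$ and $H\ge-2\Gamma$. Moreover:*

1. *If $\|\nabla H\|\le\delta^4/2$, then $H\le-3\Gamma/4$.*
2. *If $\langle u_k,a_k\rangle\le\gamma\|a_k\|$ for all $k>T/6$, then $H>-\Gamma/3$.*
3. *$H\le C\Gamma(1+\|\nabla H\|^2)$, where $C$ may depend on $M$.*

**Proof.** On the support of $\alpha_k\vartheta$, the last parenthesis in $H_i$ is regular, with value $O(R^2)$ and gradient $O(R)$. The cutoff has gradient $O(1/R)$ and gradient Lipschitz constant $O(1/R^2)$. Disjointness of the supports gives regularity.

In the average $H$, the last sum has absolute value at most $CR$ and $a$-gradient at most $C$, by (A8) and $\Omega^k\le1$. These constants do not depend on $M$. Lemma A2 gives the two value bounds.

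For part 2, if $\langle u_k,a_k\rangle\le\gamma\|a_k\|$, the minimizer in $\mathcal A_{u_k}(a_k)$ is $0$. Then $\mathcal A_{u_k}(a_k)\ge0$, so $H\ge-\Gamma/4-CR>-\Gamma/3$.

For part 3, Lemma A2 gives $\|a_k\|\le CR(1+\|\nabla_{a_k}H\|)$. Also $\nabla_zH=4z/R$ when $\|z\|>C_1R$. Insert these bounds into $H\le C(\Gamma+\|(a,z)\|^2/R)$.

For part 1, each $\|\nabla\mathcal A_{u_k}(a_k)\|$ is at most $C/M$. Each $a_k$ is thus on or off. Suppose that $k$ is the first off index. Then $\|a_k\|\le C/M$, and locally $\alpha_k=1$ while the other $\alpha_j$ vanish.

Testing $\nabla_{a_k}H$ against $u_k$ gives
$$\vartheta\,\Omega^k\le M\gamma+\delta^4/2\le\delta^4.\tag{A12}$$
The $z$-gradient of $\vartheta\Omega^k\langle u_k,a_k\rangle$ has norm at most $C/M$. Hence
$$\|\nabla(B+\vartheta(\mathcal L^k-B))\|\le\delta^4.$$

If $\|z\|\ge C_1R/2$, then (A8) gives $\mathcal L^k\le B$, and both functions have radial derivative at least $\delta/2$. Since $\vartheta$ is radially nonincreasing, this contradicts the last display. So $\vartheta=1$ locally, and Lemma A5 contradicts (A12).

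All the $a_k$ are therefore on. Then every $\alpha_k$ vanishes locally, so $\|\nabla B\|\le1$ and $B\le R$. This gives $H\le-\Gamma+R\le-3\Gamma/4$. □

#### Sixth step: one link per pass

**Lemma A7.** *Let an algorithm make $P\le T/6$ passes over the functions $H_i+\Gamma/2$. With probability at least $9/10$ over the data and the algorithm's randomness, (A5) holds for every link, and every query and the output satisfy $\langle u_k,a_k\rangle\le\gamma\|a_k\|$ for all $k>P$.*

**Proof.** Consider a visit to $i$ in pass $k$. Let $S\subset I$ be the set visited earlier in that pass, so that $i\notin S$. Declare the following data *known*:

- all data of the links before $k$;
- in link $k$, the vectors $h_j,e_j$ for $j\in(S\cup\{i\})\cap I$;
- in link $k$, the vectors $e_j'$ for $j\in S$, and the columns of $G$ indexed by subsets of $S$.

Define a reduced oracle that uses only known data. It omits the terms involving $\alpha_j$ for $j>k$, and the term $\Omega_i^k$. It deletes unknown scores and unknown summands of $U$. In every minimization, it fixes the coefficients of unknown vectors at zero. It returns the resulting values and gradient formulas, using a measurable choice of minimizers.

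Run the algorithm against this oracle. Its choices depend only on known data and its own randomness. Conditionally on these, the part of an unknown frame vector or $h_j$ orthogonal to the known vectors of its family has a uniform direction. The unknown columns of $G$ remain independent Gaussians.

We use standard spherical and Gaussian tail bounds. Let $\xi$ be determined by the query and the known data. Except with probability $e^{-5\Lambda}$, its inner product with any one such unknown part has absolute value at most
$$\frac\gamma{4m}\|\xi\|,\qquad\frac\lambda4\|\xi\|,\qquad\gamma\|\xi\|\tag{A13}$$
in dimensions $d_1,d_2,d_3$, respectively. The middle bound also holds for $Gp$, when $p$ is a known unit vector supported on unknown columns.

Let $\Phi^\perp(q)$ be the part of $\Phi(q)$ on unknown columns. The entropy bound of the first step and Gaussian concentration give, with the same exceptional probability,
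$$\sup_{q\in Q}|\langle y,G\Phi^\perp(q)\rangle|\le\gamma\|y\|.\tag{A14}$$

We need $O(n+T)$ such events for each of at most $nKT+1$ points, counting the output. Together with (A5), they all hold with probability at least $9/10$. We check that the reduced and true answers then agree.

*Later links.* For $j\ge k$, we have $\langle u_j,a_j\rangle\le\gamma\|a_j\|$. The minimizer in $\mathcal A_{u_j}$ is therefore zero. Also $\|a_k-3Ru_k\|\ge3R\sqrt{1-\gamma^2}>R+1$, so $\alpha_j$ vanishes nearby for $j>k$.

*Selectors.* Only blocks with $\|x_g\|\le40$ matter. Write the projection of $x_g$ onto the known $h_j$ as $\sum b_jh_j$, and let $b=\sum b_j$. The known scores are $b+b_j$. By (A13), the unknown scores are at most $b+1/m$.

If $b\le2$, unknown scores lie more than $1/m$ below $\varsigma_0$. If $b>2$, some known score is at least $b+b/m>b+2/m$. In both cases, Lemma A3 shows that unknown scores have no local effect.

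*Amplifiers and $\mathcal D$.* Apply (A13) to the residual of the restricted minimizer. The linear penalty makes the derivative in every unknown coefficient nonnegative. By convexity, the restricted minimizer is the true one.

*The term $U$.* The function $\mathcal L_i$ contains $U_g$ only when $i\notin I_g$. In those groups, the summands with $j\notin S$ vanish nearby. Indeed, either $\|v_g\|>8$, or $|\langle e_j,v_g\rangle|<1/(4\sqrt m)$.

*The terms involving $V_*$.* If $V_*\ge5c_0^2$, they vanish nearby for both oracles. Otherwise, let $q$ be the true minimizer, and let $q_S$ be obtained by setting its coordinates outside $S$ to zero. We first show that
$$\|q-q_S\|^2\le Cc_0,\tag{A15}$$
with $C$ independent of $c_0$.

If $|s|\le1$, then $\|w-E'q\|\le4c_0$. Apply (A13) to the part of $w$ orthogonal to the known $e_j'$. This gives
$$\|q-q_S\|\le4c_0+\gamma(4c_0+\|q-q_S\|),$$
which implies (A15).

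If $|s|>1$, then $\|y/s-\Psi(q)\|\le4c_0$. We have $\Phi(q)=\varkappa\Phi(q_S)+\Phi^\perp(q)$, where
$$0<\varkappa=\prod_{j\notin S}\cos q_j\le e^{-\|q-q_S\|^2/2}.$$
By (A14),
$$1-Cc_0\le\langle y/s,\Psi(q)\rangle\le\varkappa(1+Cc_0)+2\gamma,$$
which again implies (A15).

It follows that $V(q_S)\le Cc_0\le c_1^2$. The restricted minimizer $\hat q$ therefore also has $V(\hat q)\le c_1^2$. For $j\notin S$, the vector $\partial_j\Phi(\hat q)$ is a known unit vector supported on unknown columns. By (A13),
$$\partial_jV(\hat q)=\lambda-\frac2{[s]}\Big(\langle r_1(\hat q),e_j'\rangle+s\langle r_2(\hat q),G\partial_j\Phi(\hat q)\rangle\Big)\ge0 .$$
Lemma A4 gives $q=\hat q$. In particular, $q_i=0$ if $i\in I$. By (A6), the nonnegative differentiable function $\Omega_i^k$ is zero at the query. Its gradient is therefore zero too.

By induction over the queries, the true and reduced runs coincide. At the output, the vectors $u_k$ with $k>P$ are still unknown, so (A13) applies there as well. □

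#### Seventh step: the PL condition and the parameters

Define the $C^1$ function
$$\Xi(b)=\begin{cases}0,&b\le-2\Gamma/3,\\ \dfrac3{2\Gamma}(b+2\Gamma/3)^2,&-2\Gamma/3\le b\le-\Gamma/3,\\ b+\Gamma/2,&b\ge-\Gamma/3.\end{cases}$$
Set $f_i=H_i+\Xi(H)-H$, so that $F=\Xi(H)$.

In the middle range, regularity of $H$ gives $\|\nabla H\|^2\le C(H-\inf H)\le C\Gamma$. Since $\Xi''=3/\Gamma$ there, each $f_i$ is regular. The function $H$ is coercive. Applying Lemma A6(1) at a minimizer gives $F^*=0$.

Where $F>0$, Lemma A6(1) gives $\|\nabla H\|\ge\delta^4/2$. In the middle range, $(\Xi')^2=6\Xi/\Gamma$. In the upper range, Lemma A6(3) applies. In both cases,
$$\|\nabla F\|^2\ge cF/\Gamma.$$
The ratio of the component smoothness constant to the PL modulus is therefore at most $C_2RT$, for an absolute constant $C_2$.

On the event of Lemma A7, every query and the output have $H>-\Gamma/3$, by Lemma A6(2). Near these points $f_i=H_i+\Gamma/2$, so the algorithm has the same run on $(f_i)$. Thus
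$$F(\hat x)>\Gamma/6,\qquad F(0)\le3\Gamma/2.$$

Now choose
$$R=\Big\lceil\max\Big\{(An\log n)^{1/3},\ n\sqrt{10A\Lambda/d}\Big\}\Big\rceil,\qquad T=\Big\lfloor\min\Big\{\frac\kappa{C_2R},\frac d{2A\Lambda}\Big\}\Big\rfloor .$$
For $n\ge n_0$ and $d\ge Cn\Lambda$, condition (A4) holds and $R\le C\sqrt\Lambda R_\star$. Condition (7) then gives $T\ge6P$. The dimension used is
$$2td_1+2d_2+1+Td_3\le A\Lambda(5n^2/R^2+T)\le d,$$
and the functions ignore any remaining coordinates.

Rescale values and arguments by deterministic factors, so that $3\Gamma/2$ becomes $\Delta$ and the component smoothness bound becomes $L$. The PL modulus is then at least $\mu$. Over the random data and the algorithm's randomness, the instance is valid and the final gap exceeds $\Delta/9$ with probability at least $9/10$. By averaging, some fixed valid instance has the same property. This proves part 1.

For part 2, apply part 1 with $\mu=9\epsilon/\Delta$. Inequality (4) gives $\|\nabla F(\hat x)\|^2>2\epsilon$. □
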